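# Inexact projections in general norms: the dimension-free complexity of deterministic smooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact projection is a feasible step that achieves a fraction $\mu\in(0,1)$ of the best decrease of a linear function over the intersection of a convex set with a ball. We consider deterministic methods that access the feasible set only through such steps. The objective is convex with an $L$-Lipschitz gradient, and the starting point is within distance $R$ of a solution and within $H$ of the optimal value. For fixed $\mu$ and $\epsilon<(1-\mu)H/4$, the number of steps needed to reach accuracy $\epsilon$, in the worst case over all finite-dimensional normed spaces, is shown to be of exact order
$$\log\frac H\epsilon+\frac{LR^2}{\epsilon}\Big(\frac H\epsilon\Big)^{2\theta},\qquad \theta=\frac1{\log_2(1/(1-\mu))}.$$
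The $\ell_1$ and $\ell_\infty$ norms attain this order in sufficiently high dimension. The accuracy of the projections therefore determines the exponent of the optimal rate. It is also shown that this accuracy can be improved deterministically, at a cost bounded over the finite-dimensional subspaces of a Banach space, if and only if the space is superreflexive.

**Keywords:** Inexact projections, convex constraints, polyhedral norms, oracle complexity.

## 1 Introduction

Many algorithms for minimization over a convex set replace the projection by the minimization of a linear function over the feasible points of a ball. When the set and the norm are polyhedral, this subproblem is a linear program. Conn, Gould, Sartenaer and Toint [4] showed that it need not be solved exactly. Any feasible step achieving a fixed fraction $\mu$ of the optimal decrease, an *inexact projection*, is enough for the global convergence of trust region methods in an arbitrary norm. In their estimates, $\mu$ affects only the constants.

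We ask whether the same is true of the speed of the best possible method. Suppose that the objective is convex with an $L$-Lipschitz gradient, and that a solution lies within distance $R$ of the starting point. Then $N$ exact subproblem solutions give an error $O(LR^2/N)$ in every norm and dimension, by the Frank–Wolfe method [7] applied in a fixed ball. Does a fixed $\mu<1$ cost only a constant factor?

Earlier results suggest that it should. The exact subproblem was studied in [6], and a relaxed version in [8]. For the Euclidean norm, the bound $LR^2/(2N)$ is proved in [18], and it is extended in [19], with a larger constant, to steps that pass a residual test. For the Frank–Wolfe method on a compact set, a multiplicative error changes only the constant in a bound involving the diameter [13]. In greedy approximation, the weakness parameter does affect the exponent of one particular algorithm [15], but better algorithms remove this effect (see [21]).

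This paper shows that the answer is negative. Our results concern deterministic methods that access the feasible set only through inexact projections.

- We determine the worst-case complexity over all norms and dimensions, up to factors depending only on $\mu$ (Theorem 8). If the initial error is at most $LR^2$, the optimal error after $N$ inexact projections is of order $LR^2N^{-1/(1+2\theta)}$, where $\theta=1/\log_2(1/(1-\mu))$. The rate is $N^{-1/3}$ for $\mu=1/2$ and $N^{-1/2}$ for $\mu=3/4$.
- The lower bound holds for the $\ell_1$ and $\ell_\infty$ norms in sufficiently high dimension. The feasible set is a polytope, and the objective is a quadratic known to the method.
- For fixed $\mu<\nu<1$, obtaining one projection of accuracy $\nu$ from projections of accuracy $\mu$ takes $\Theta(n)$ of them in $\ell_1^n$ and $\Theta(\log n)$ in $\ell_\infty^n$ (Theorem 10).
- Over the finite-dimensional subspaces of a Banach space, either every such improvement has bounded cost or none has. The first case occurs exactly when the space is superreflexive (Theorem 12).

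The main contributions are the lower bounds. They use a resisting oracle in the sense of [16], and the simplex example of [9] and [14] is one ingredient. The central construction draws on the Daugavet property of $L_1$ [12] and on products of independent spikes like those of [2]. The algorithms adapt familiar ideas: restarted Frank–Wolfe iterations, and the potential function arguments of approachability [1] and of boosting for network flows [20], [22].

Section 2 describes the problem. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 studies the refinement of inexact projections, and Section 6 discusses the scope of the results.

## 2 The problem and the class of methods

### 2.1 The problem

Let $E$ be $\mathbf R^n$ with a norm $\|\cdot\|$, whose dual norm is $\|\cdot\|_*$. We consider
$$\min_{x\in X}f(x),\tag{2.1}$$
where $X$ is closed and convex. A point $x_0\in X$ and positive constants $L,R,H$ are given.

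**AS.1** The function $f$ is convex and differentiable on $E$, and $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$.

**AS.2** Problem (2.1) has a solution $x_*$ with $\|x_0-x_*\|\le R$ and $f(x_0)-f(x_*)\le H$.

### 2.2 Inexact projections

For a centre $x\in X$, a linear form $\ell$ and a radius $t>0$, let
$$\alpha(x,\ell,t)=\max\{\ell(d)\mid x+d\in X,\ \|d\|\le t\}.$$
A *$\mu$-step* for $(x,\ell,t)$ is a vector $s$ such that
$$x+s\in X,\qquad \|s\|\le t,\qquad \ell(s)\ge\mu\,\alpha(x,\ell,t).\tag{2.2}$$
With $\ell=-\langle g,\cdot\rangle$ and $\mu=\mu_3$, these are conditions (4.10)–(4.12) of [4]. We fix $\mu\in(0,1)$ and define $\theta$ by
$$(1-\mu)^\theta=\tfrac12 .$$

A *call* submits a triple $(x,\ell,t)$ and receives an arbitrary $\mu$-step. A *method* is a deterministic procedure that knows $E,f,x_0,\mu,L,R,H$ and learns about $X$ only through calls. On every problem satisfying AS.1–AS.2, and for all valid answers, its centres and its output must be feasible. Its linear forms and radii are unrestricted, and only calls are counted.

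We will often use the following *restriction property*. A $\mu$-step for $X$ is also a $\mu$-step for every closed convex subset of $X$ containing $x$ and $x+s$.

## 3 An algorithm with doubling radii

One inexact projection is as good as an exact move by the fraction $\mu$ towards $x_*$. Frank–Wolfe iterations in a fixed ball can therefore reduce the error by a factor close to $1-\mu$. They may also double the distance to $x_*$, so the next ball is taken twice as large.

**Algorithm 1**

**Step 0: initialization.** Given $\epsilon\in(0,H)$, set $K=\lceil\theta\log_2(2H/\epsilon)\rceil$ and $k=0$.

**Step 1: choice of the region.** Set $\Delta_k=2^kR$, $T_k=\lceil16LR^22^{K+k}/\epsilon\rceil$ and $y_0=x_k$.

**Step 2: inner iterations.** For $i=0,\dots,T_k-1$, obtain a $\mu$-step $s_i$ for $(x_k,-\nabla f(y_i),\Delta_k)$ and set
$$y_{i+1}=y_i+\tfrac2{i+2}(x_k+s_i-y_i).$$

**Step 3: loop.** Set $x_{k+1}=y_{T_k}$ and increment $k$. Return $x_K$ if $k=K$, and otherwise go to Step 1.

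**Theorem 1** *Assume AS.1–AS.2. In every norm, Algorithm 1 returns a feasible point with $f(x_K)-f(x_*)\le\epsilon$, and the number of its calls is at most*
$$1+\theta\log_2\frac{2H}\epsilon+64\,\frac{LR^2}\epsilon\Big(\frac{2H}\epsilon\Big)^{2\theta}.\tag{3.1}$$

**Proof.** The points $y_i$ of phase $k$ are feasible and lie within $\Delta_k$ of $x_k$. By induction, $\|x_k-x_*\|\le\Delta_k$ for every $k$.

Let $z=x_k+\mu(x_*-x_k)$ and $r_i=f(y_i)-f(z)$. By (2.2) and convexity,
$$\langle\nabla f(y_i),x_k+s_i-y_i\rangle\le\langle\nabla f(y_i),z-y_i\rangle\le-r_i .$$
Since $\|x_k+s_i-y_i\|\le2\Delta_k$, AS.1 gives
$$r_{i+1}\le\frac i{i+2}\,r_i+\frac{8L\Delta_k^2}{(i+2)^2}.$$
Hence $r_i\le8L\Delta_k^2/(i+2)$ for $i\ge1$. Using $f(z)\le(1-\mu)f(x_k)+\mu f(x_*)$, we obtain
$$f(x_{k+1})-f(x_*)\le(1-\mu)\,[f(x_k)-f(x_*)]+2^{k-K-1}\epsilon .$$
The final error is thus at most $(1-\mu)^KH+\epsilon/2\le\epsilon$. Finally, $\sum_{k<K}T_k\le K+16LR^24^K/\epsilon$ and $4^K\le4(2H/\epsilon)^{2\theta}$. □

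## 4 A matching lower bound

We now show that the doubling of the distance cannot be avoided. The feasible set will be the convex hull of points arranged in a tree. When the method tries to move from a node towards the solution, it is offered a child of that node. The child achieves the required fraction of the linear decrease, but lies almost twice as far from the origin. After $K$ generations, the method is offered vertices of a large simplex, many of which must be averaged to make the objective small.

### 4.1 Nodes and atoms

Fix integers $K,N\ge1$. Define $\lambda\in(\mu,1)$ and three further constants by
$$1-\lambda=2^{-1/K}(1-\mu),\qquad\delta=1-\frac\mu\lambda,\qquad m=(NK+2)^K,\qquad W=2^{K-1}(1-\lambda).$$
Choose a prime $P$ between $10Km/(1-\mu)$ and $20Km/(1-\mu)$. Since $\delta\ge\lambda-\mu\ge(1-\mu)/(2K)$, we have
$$5m/P\le\delta,\qquad K\le m,\qquad N\le m.\tag{4.1}$$

Let $\Omega=\mathbf F_P^{K+1}$ carry the uniform probability. We work in the $\ell_1$-sum
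$$E=L_1(\Omega)\oplus\ell_1^P\oplus\ell_1^{N+1},$$
and write $x=(x^{(1)},x^{(2)},x^{(3)})$. This space is isometric to $\ell_1^n$ for some $n\le P^{K+2}$.

For each *label* $a\in\mathbf F_P$, let $Y_a(\omega)=\sum_{i=0}^K\omega_ia^i$. Any $K+1$ of these variables are independent and uniform, because Vandermonde matrices are invertible (see [11]). For $b\in\mathbf F_P$, define
$$\xi_{a,b}=P\Big(\frac{1+\lambda}2\,\mathbf 1_{\{Y_a=b\}}-\frac{1-\lambda}2\,\mathbf 1_{\{Y_a=b+1\}}\Big).$$
Direct calculation gives
$$\mathbf E\,\xi_{a,b}=\lambda,\qquad\mathbf E|\xi_{a,b}|=1,\qquad\mathbf E|1-\xi_{a,b}|=2-\frac2P,\qquad\frac1P\sum_b\xi_{a,b}\equiv\lambda.\tag{4.2}$$

A *node* of depth $k\le K$ is a vector of the first block of the form
$$v=\prod_{i=1}^k(1-\xi_{a_i,b_i}),$$
with distinct labels $a_i$. Its parent is obtained by deleting the last factor. The root is the constant function $1$, which we take as $x_0$. By independence,
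$$\mathbf E\,v=(1-\lambda)^k,\qquad\|v\|=(2-2/P)^k.\tag{4.3}$$

In the second block, let $o=-(W/P)(1,\dots,1)$. The *atoms* are the vectors $w_i=o+We_i$, for $i=1,\dots,P$. Their sum is zero.

### 4.2 The answering procedure

The procedure maintains a set $V_j$ of the nodes and atoms revealed after $j$ calls, starting from $V_0=\{x_0\}$. Suppose that call $j\le N$ is $(z,\ell,t)$ with $z\in\operatorname{conv}V_{j-1}$.

**Step 1: reveal nodes.** For $k=0,\dots,K-1$ in turn, consider each revealed node $v$ of depth $k$, including those revealed earlier in this call. For each $r=1,\dots,K-k$ in turn, maximize $\ell$ over the nodes
$$v\prod_{i=1}^r(1-\xi_{a_i,b_i})$$
whose labels $a_1,\dots,a_r$ are distinct and not yet used anywhere. Denote a maximizer by $v[r]$. Reveal the $r$ new nodes on the path from $v$ to $v[r]$, and mark their labels as used.

**Step 2: reveal an atom.** Reveal one atom that maximizes $\ell$ among those not yet revealed.

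**Step 3: answer.** Return a maximizer of $\ell(s)$ subject to $z+s\in\operatorname{conv}V_j$ and $\|s\|\le t$.

**Lemma 2** *The procedure is well defined for $N$ calls and reveals at most $m$ nodes. After call $j$, with form $\ell$, every node $v\in V_j$ of depth less than $K$ satisfies $\ell(v[1])\ge(1-\lambda)\ell(v)$. Moreover, $V_j$ contains an atom $w^\circ$ with $\ell(w^\circ)=\max_i\ell(w_i)\ge0$.*

**Proof.** A node receives at most one child from the path on which it is created, and at most $K$ further children in each call. The number of nodes is therefore at most $\sum_{k\le K}(NK+1)^k\le m$. As $N\le m<P$, neither labels nor atoms run out.

For an unused label $a$, the average of $v(1-\xi_{a,b})$ over $b$ is $(1-\lambda)v$, by (4.2). This gives the inequality for $v[1]$. Finally, an atom maximizing $\ell$ is either already revealed or is revealed in Step 2. Its value is nonnegative because the atoms sum to zero. □

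### 4.3 Validity of the answers

Suppose that $J\le N$ calls have been answered. We must show that each answer remains valid when the solution and all points revealed later are added to the feasible set.

Form a weighted tree on $V_J\cup\{0,o\}$ as follows. Join $0$ to the root by an edge of length $1$, and each node of depth $k$ to its children by edges of length $2^k$. Join $0$ to $o$, and $o$ to each revealed atom, by edges of length $W$. Let $\rho$ be the path distance in this tree. By (4.2) and (4.3),
$$\|u-u'\|\le\rho(u,u')$$
for all vertices. Also, $\rho(v,0)=2^k$ for a node of depth $k$, and $\rho(w,0)=2W$ for an atom.

The next result shows that the norm is almost the transportation cost on this tree.

**Lemma 3** *Let $p$ and $p'$ be probability vectors on the vertices of the tree. There is a probability vector $\pi$ on pairs of vertices, with marginals $p$ and $p'$, such that*
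$$(1-\delta)\sum_{u,u'}\pi(u,u')\rho(u,u')\le\Big\|\sum_u(p'_u-p_u)\,u\Big\|.$$

**Proof.** For a vertex $v\ne0$, let $\eta_v$ be $v$ minus its neighbour on the path to $0$, and let $l_v$ be the length of that edge. We first show that, for all real $\phi_v$,
$$\Big\|\sum_v\phi_v\eta_v\Big\|\ge(1-\delta)\sum_v|\phi_v|\,l_v.\tag{4.4}$$
The first two blocks can be treated separately.

Order the nodes by their time of creation, parents before children. If the last factor of $v$ is $1-\xi_{a,b}$, put $A_v=\{Y_a\in\{b,b+1\}\}$. For the root, put $A_v=\Omega$. Then $\eta_v$ vanishes outside $A_v$.

If $v'>v$, the new label of $v'$ differs from the at most $K$ labels on which $\eta_v$ depends. Independence gives $\|\eta_v\mathbf 1_{A_{v'}}\|=(2/P)\|\eta_v\|$. The sets $U_v=A_v\setminus\bigcup_{v'>v}A_{v'}$ are disjoint, and $\eta_{v'}$ vanishes on $U_v$ when $v'>v$. Integrating over these sets, we obtain, for sums over nodes,
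$$\Big\|\sum_v\phi_v\eta_v\Big\|\ge\sum_v|\phi_v|\Big(\|\eta_v\mathbf 1_{U_v}\|-\sum_{v'>v}\|\eta_v\mathbf 1_{U_{v'}}\|\Big)\ge\Big(1-\frac{4m}P\Big)\sum_v|\phi_v|\,\|\eta_v\|.$$
Since $\|\eta_v\|\ge(1-K/P)\,l_v$, (4.1) gives (4.4) in the first block.

In the second block at most $N$ atoms occur, so that
$$\Big\|\phi_o\,o+\sum_i\phi_iWe_i\Big\|\ge W\sum_i|\phi_i|+W\Big(1-\frac{2N}P\Big)|\phi_o|.$$
This completes the proof of (4.4).

Now let $\phi_v$ be the total of $p'-p$ on the subtree cut off from $0$ by the edge of $v$. Then $\sum_u(p'_u-p_u)u=\sum_v\phi_v\eta_v$. Choose $\pi$ with the given marginals and of least cost $\sum\pi\rho$. It never sends mass across an edge in both directions, since exchanging destinations would lower the cost. Its cost is therefore $\sum_v|\phi_v|l_v$, and (4.4) applies. □

It is now enough to find a substitute for the move between any two vertices.

**Lemma 4** *Let $\ell$ be the form of call $j\le J$. For all $u\in V_{j-1}$ and $u'\in V_J\cup\{0\}$, there is a point $y(u,u')\in\operatorname{conv}V_j$ such that*
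$$\|y(u,u')-u\|\le\rho(u,u')\qquad\text{and}\qquad\ell(y(u,u')-u)\ge\lambda\,\ell(u'-u).$$

**Proof.** Assume first that $u'\ne0$. It suffices to find $u''\in V_j$ with $\ell(u'')\ge\ell(u')$ and $\rho(u,u'')\le\rho(u,u')$, for we may then take $y=u+\lambda(u''-u)$.

- If $u'\in V_j$, take $u''=u'$.
- If $u'$ is an atom outside $V_j$, take $u''=w^\circ$. Indeed, $\rho(u,w^\circ)\le\rho(u,o)+W=\rho(u,u')$.
- If $u'$ is a node outside $V_j$, let $v$ be its deepest ancestor in $V_j$, and let $r$ be the difference of their depths. The labels leading from $v$ to $u'$ were first used after call $j$. Hence $u'$ was a candidate when $v[r]$ was selected in call $j$, and $\ell(v[r])\ge\ell(u')$. The path from $u$ to $u'$ passes through $v$, and $\rho(v,v[r])=\rho(v,u')$. We may thus take $u''=v[r]$.

Assume now that $u'=0$. If $u$ is a node of depth $k<K$, take $y=u[1]$. Then $\|y-u\|\le2^k=\rho(u,0)$, and Lemma 2 gives $\ell(y-u)\ge-\lambda\ell(u)$.

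In the remaining cases take $y=u+\lambda(w^\circ-u)$. The inequality for $\ell$ holds because $\ell(w^\circ)\ge0$. If $u$ is an atom, then $\|y-u\|\le2W=\rho(u,0)$. If $u$ is a node of depth $K$, then
$$\|y-u\|\le\lambda(2^K+2W)=\lambda(2-\lambda)2^K\le\rho(u,0).\qquad\square$$

The third block has dimension $N+1$. It therefore contains a unit vector $x_*$ on which the $J$ submitted forms all vanish. Define
$$X_\pm=\operatorname{conv}(V_J\cup\{\pm x_*\}).$$

**Lemma 5** *All $J$ answers are $\mu$-steps for both $X_+$ and $X_-$.*

**Proof.** Consider call $j$, with data $(z,\ell,t)$, and let $z'\in X_\pm$ satisfy $\|z'-z\|\le t$. Deleting the third block of $z'$ leaves $\ell(z')$ unchanged and does not increase $\|z'-z\|$. We may thus assume that $z'\in\operatorname{conv}(V_J\cup\{0\})$.

Represent $z$ and $z'$ by probability vectors on $V_{j-1}$ and on $V_J\cup\{0\}$. Take $\pi$ from Lemma 3 and put $y=\sum\pi(u,u')\,y(u,u')$. By Lemma 4,
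$$y\in\operatorname{conv}V_j,\qquad(1-\delta)\|y-z\|\le t,\qquad\ell(y-z)\ge\lambda\,\ell(z'-z).$$
The vector $(1-\delta)(y-z)$ is therefore feasible in Step 3. Since $(1-\delta)\lambda=\mu$, the answer $s$ satisfies $\ell(s)\ge\mu\,\ell(z'-z)$. Maximizing over $z'$ gives (2.2). □

### 4.4 The optimal complexity

**Theorem 6** *Let $K,N\ge1$ and*
$$n\ge\big(20K(NK+2)^K/(1-\mu)\big)^{K+2}.\tag{4.5}$$
*There are a point $x_0$ and a convex quadratic $f$ on $\ell_1^n$ with the following property. For every method making at most $N$ calls, there are a polytope $X$ and valid answers such that AS.1–AS.2 hold and the output $\hat x$ satisfies*
$$f(\hat x)-\min_Xf\ \ge\ \min\Big\{\frac{(1-\mu)^KH}4,\ \frac{(1-\mu)^2\,4^KLR^2}{1024\,N}\Big\}.\tag{4.6}$$

**Proof.** Rescaling the variables preserves $LR^2$, so we may assume that $R=2$. Any spare coordinates are added to the third block. Let
$$f(x)=H\,\mathbf E\,x^{(1)}+\frac L2\|x^{(2)}\|_2^2.$$
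This function satisfies AS.1. It is nonnegative on $X_\pm$ and vanishes at $\pm x_*$. As $f(x_0)=H$ and $\|x_0\mp x_*\|=2$, AS.2 holds for both sets.

Run the method against the answering procedure. Suppose that $J\ge0$ calls have been answered, and let $x$ be the next centre or the output. By Lemma 5, the history is valid for both $X_+$ and $X_-$. The method must be feasible on both problems, so
$$x\in X_+\cap X_-=\operatorname{conv}V_J.$$
The procedure can therefore always continue, and $\hat x$ is a convex combination of nodes and of at most $N$ atoms. We take for $X$ the final set $X_+$.

Let $\beta$ be the total weight of the atoms in this combination. If $\beta\le1/2$, then (4.3) gives
$$f(\hat x)\ge\tfrac12H(1-\lambda)^K=\tfrac14H(1-\mu)^K.$$
If $\beta>1/2$, the Cauchy–Schwarz inequality and $P\ge2N$ give
$$f(\hat x)\ge\frac L2W^2\beta^2\Big(\frac1N-\frac1P\Big)\ge\frac{LW^2}{16N}.$$
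Since $W\ge2^{K-2}(1-\mu)$ and $R=2$, (4.6) follows. □

**Corollary 7** *Theorem 6 holds in every finite-dimensional normed space containing an isometric copy of $\ell_1^n$, with $n$ as in (4.5). In particular, it holds for the $\ell_\infty$ norm in dimension at least $2^n$.*

**Proof.** We keep $X$ inside the copy, so only $f$ needs to be extended. Extend its linear part arbitrarily. For $\sigma\in\{-1,1\}^P$, let $\varphi_\sigma$ be a norm-one extension of $x\mapsto\langle\sigma,x^{(2)}\rangle$. The quadratic form
$$Q(x)=2^{-P}\sum_\sigma\varphi_\sigma(x)^2$$
equals $\|x^{(2)}\|_2^2$ on the copy. Its bilinear form is bounded by $\|x\|\,\|y\|$, so $LQ/2$ satisfies AS.1. The last statement follows from the isometry $x\mapsto(\langle\sigma,x\rangle)_{\sigma\in\{-1,1\}^n}$. □

We can now state the main result.

**Theorem 8** *Let $0<\epsilon<(1-\mu)H/4$. In every normed space, the number of calls in (3.1) suffices to solve all problems satisfying AS.1–AS.2 to accuracy $\epsilon$. For the $\ell_1$ and $\ell_\infty$ norms in sufficiently high dimension, every method with this guarantee makes, in the worst case, at least*
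$$\max\Big\{\theta\log_2\frac H\epsilon,\ \frac{(1-\mu)^2}{4096}\,\frac{LR^2}\epsilon\Big(\frac H{4\epsilon}\Big)^{2\theta}\Big\}\tag{4.7}$$
*calls.*

**Proof.** The first statement is Theorem 1.

For the first term of (4.7), work on a coordinate axis with $X=[0,R]$, $x_0=R$ and $f(x)=Hx/R$. Answer each call with $\mu$ times an exact step. Each interval $[(1-\mu)^jR,R]$ also defines a problem satisfying AS.1–AS.2. By induction and the restriction property, the first $j$ answers are valid for this interval, which must therefore contain the next centre or the output. The error after $N$ calls is thus at least $(1-\mu)^NH$.

Let $N_0$ be the second term of (4.7). At least one call is needed, so we may assume that $N_0>1$. Let $N$ be the largest integer smaller than $N_0$, and let $K\ge1$ be the largest integer with $(1-\mu)^KH>4\epsilon$. Then $4^{K+1}\ge(H/4\epsilon)^{2\theta}$, so both terms of the minimum in (4.6) exceed $\epsilon$. By Theorem 6 and Corollary 7, $N$ calls do not suffice. □

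## 5 Refinement of an inexact projection

Theorem 8 makes it natural to try to improve $\mu$ by combining several calls. For $0<\mu<\nu<1$, let $N_E(\mu,\nu)$ be the least number of calls with which a deterministic procedure produces a $\nu$-step in $E$. The procedure must succeed, using feasible centres, for every closed convex $X$, every requested triple and all valid answers.

By translation and scaling, we may assume that the requested triple is $(0,c,1)$. We write $\alpha=\alpha(0,c,1)$. Restricting $X$ to a subspace $F$ of $E$ shows that $N_F\le N_E$.

### 5.1 A refinement algorithm

Let $\gamma=\mu(1-\nu)/8$. Suppose that a differentiable function $\Phi$ and a positive integer $T$ satisfy, for all $x$ and all $w$ with $\|w\|\le1$,
$$\Phi(x)\ge\|x\|,\qquad\Phi(0)\le\frac{\gamma T}2,\qquad\Phi(x+w)\le\Phi(x)+\langle\nabla\Phi(x),w\rangle+\frac\gamma2.\tag{5.1}$$

**Algorithm 2**

**Step 0: initialization.** Set $\bar x=0$.

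**Step 1: penalized calls.** Set $v=c(\bar x)$ and $S_0=0$. For $j=1,\dots,T$, let $y_j$ be the linear form $\nabla\Phi(S_{j-1})$, and choose $u_j$ with $\|u_j\|\le1$ and $y_j(u_j)=\|y_j\|_*$. Obtain a $\mu$-step $s_j$ for $(\bar x,c-vy_j,2)$, and set
$$z_j=\bar x+s_j,\qquad S_j=S_{j-1}+\tfrac14(z_j-u_j).$$

**Step 2: averaging.** Set $x^+=(z_1+\dots+z_T)/(T+4\|S_T\|)$. Replace $\bar x$ by $x^+$ if $c(x^+)>v$, and go to Step 1.

**Theorem 9** *If (5.1) holds, then*
$$N_E(\mu,\nu)\le T\Big\lceil\frac{10}\mu\ln\frac1{1-\nu}\Big\rceil.$$

**Proof.** Since $0\in X$ and $\sum z_j=4S_T+\sum u_j$, the point $x^+$ is feasible and has norm at most one. The same is therefore always true of $\bar x$, and $v\ge0$. It follows that $\|S_j-S_{j-1}\|\le1$, and (5.1) yields
$$\sum_jy_j(S_j-S_{j-1})\ge\|S_T\|-\gamma T.\tag{5.2}$$

A maximizer $d$ in the definition of $\alpha$ lies within distance $2$ of $\bar x$. With $\ell_j=c-vy_j$, we deduce from (2.2) that
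$$\ell_j(z_j)\ge(1-\mu)\ell_j(\bar x)+\mu\ell_j(d)\ge v+\mu(\alpha-v)-v\|y_j\|_*.$$
Equivalently, $c(z_j)\ge v+\mu(\alpha-v)+4v\,y_j(S_j-S_{j-1})$. Summing and using (5.2) gives
$$c(x^+)\ge v+\frac{T\,[\mu(\alpha-v)-4\gamma v]}{T+4\|S_T\|}.$$
While $v<\nu\alpha$, we have $4\gamma v\le\mu(\alpha-v)/2$. As $\|S_T\|\le T$, each pass then multiplies $\alpha-v$ by at most $1-\mu/10$. The bound follows. □

### 5.2 The two standard polyhedral norms

**Theorem 10** *Fix $0<\mu<\nu<1$. Then $N_E(\mu,\nu)=O(n)$ for every norm in dimension $n$. Moreover, $N_E(\mu,\nu)=\Theta(n)$ for $E=\ell_1^n$, and $N_E(\mu,\nu)=\Theta(\log n)$ for $E=\ell_\infty^n$.*

**Proof.** By John's theorem, there is a Euclidean norm with $\|x\|\le|x|\le\sqrt n\,\|x\|$. Conditions (5.1) then hold with
$$\Phi(x)=\big(n^2/\gamma^2+|x|^2\big)^{1/2},\qquad T=\lceil2n/\gamma^2\rceil.$$
For $\ell_\infty^n$, they hold with
$$\Phi(x)=\gamma^{-1}\ln\sum_i2\cosh(\gamma x_i),\qquad T=\lceil2\ln(2n)/\gamma^2\rceil.$$
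Indeed, in both cases the second derivative of $\Phi$ along $w$ is at most $\gamma\|w\|^2$. The upper bounds follow from Theorem 9.

For the lower bound, consider in $\ell_1^{2M}$ the cone $X$ generated by the vectors
$$w_i=\Big(\mu e_i,\ \frac{1-\mu}2\Big(e_i-\frac1M(1,\dots,1)\Big)\Big),\qquad i=1,\dots,M,$$
which have norm at most one. Let $c$ be the sum of the first $M$ coordinates. The average of the $w_i$ shows that $\alpha=1$. At each call, reveal one new generator maximizing $\ell$ among those not yet revealed, and solve the subproblem exactly over the cone of revealed generators.

To check validity, let $d=\sum\phi_iw_i$ be a feasible step from a centre in the previously revealed cone. Then $\|d\|\ge\mu\|\phi\|_1$, and the coefficients of the previously unrevealed generators are nonnegative. Transfer these coefficients to the new generator and multiply the whole step by $\mu$. The resulting step stays in the revealed cone, has norm at most $\|d\|$, and has value at least $\mu\ell(d)$.

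By the restriction property, all centres and the output $x$ lie in the revealed cone. After $N<M$ calls, if the coefficients of $x$ sum to $\sigma$, then
$$c(x)=\mu\sigma,\qquad1\ge\|x\|\ge\sigma\big(1-(1-\mu)N/M\big).$$
Hence $c(x)\ge\nu$ requires
$$N\ge\frac{\nu-\mu}{\nu(1-\mu)}\,M,$$
and this inequality also holds when $N\ge M$. Both lower bounds follow, because $\ell_\infty^n$ contains $\ell_1^{\lfloor\log_2n\rfloor}$ isometrically. □

### 5.3 The norms that allow refinement

We use two classical facts about a real Banach space $\mathcal B$ (see [17, Chapter 11]). If $\mathcal B$ is superreflexive, it has an equivalent uniformly smooth norm [5]. If it is not, then for all $M$ and $\tau>0$ its unit ball contains vectors $x_1,\dots,x_M$ with
$$\Big\|\sum_{i\le k}x_i-\sum_{i>k}x_i\Big\|\ge M-\tau\qquad(k=0,\dots,M),\tag{5.3}$$
by [10].

The next lemma is a version of the construction of Brunel and Sucheston [3], which we include for completeness. For a finitely supported sequence $\phi$ and a map $\pi$ of the positive integers into themselves, write $\pi\phi=\sum_i\phi_ie_{\pi(i)}$.

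**Lemma 11** *If $\mathcal B$ is not superreflexive, there is a norm $|\cdot|$ on finitely supported sequences such that:*

1. *$\big|\sum_{i\le k}\phi_i-\sum_{i>k}\phi_i\big|\le|\phi|\le\|\phi\|_1$ for all $k\ge0$;*
2. *for all $M$ and $\tau>0$, there are $x_1,\dots,x_M\in\mathcal B$ for which $\|\sum\phi_ix_i\|$ and $|\phi|$ differ by at most $\tau\|\phi\|_1$ on $\mathbf R^M$;*
3. *$|\pi\phi|\le|\phi|$ for every nondecreasing $\pi$.*

**Proof.** A norming functional for the vector in (5.3) is at least $1-\tau$ on $x_1,\dots,x_k$ and at most $-1+\tau$ on the other $x_i$. A diagonal limit, as $M\to\infty$ and $\tau\to0$, thus gives a norm with properties 1 and 2.

These two properties survive pointwise limits, and also the replacement of the $e_i$ by convex combinations with successive supports. Passing to a spreading model by Ramsey's theorem [3], we may assume that $|\pi\phi|=|\phi|$ for strictly increasing $\pi$.

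Let $\phi^{[q]}$ be obtained by splitting each coefficient of $\phi$ into $q$ equal consecutive parts. Let $\phi\in\mathbf R^M$, let $\pi$ be nondecreasing, and let $q\ge M$. The maps
$$i\mapsto(\pi(i)-1)q+r+i\qquad(r=0,\dots,q-M)$$
are strictly increasing. The average of the corresponding images of $\phi$ differs from $(\pi\phi)^{[q]}$ by at most $2M\|\phi\|_1/q$ in the $\ell_1$ norm. Hence $\limsup_q|(\pi\phi)^{[q]}|\le|\phi|$.

Since $\pi\phi$ is also a nondecreasing image of each $\phi^{[k]}$, we obtain
$$\limsup_q|(\pi\phi)^{[q]}|\le\inf_k|\phi^{[k]}|.$$
Taking for $\pi$ the identity shows that $\lim_q|\phi^{[q]}|$ exists. This limit has all three properties. □

**Theorem 12** *Let $E$ range over the finite-dimensional subspaces of a Banach space $\mathcal B$. If $\mathcal B$ is superreflexive, then $\sup_EN_E(\mu,\nu)$ is finite for all $0<\mu<\nu<1$. Otherwise it is infinite for all $0<\mu<\nu<1$.*

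**Proof.** In the superreflexive case, take an equivalent uniformly smooth norm $|\cdot|\ge\|\cdot\|$. The function $\Psi(x)=(1+|x|^2)^{1/2}$ has a uniformly continuous derivative. For $r$ large enough, $\Phi(x)=r\Psi(x/r)$ satisfies (5.1) on all of $\mathcal B$ with $T=\lceil2r/\gamma\rceil$, and Theorem 9 applies.

Now assume that $\mathcal B$ is not superreflexive, and let $|\cdot|$ be given by Lemma 11. Fix $N$ and $\lambda\in(\mu,\nu)$. Choose $\tau>0$ so small that $\delta=(N+1)(2N+1)\tau<1$, and that $\kappa=(1+\delta)/(1-\delta)$ satisfies $\kappa\mu\le\lambda$ and $\kappa\lambda<\nu$.

Take $M$ large, and take $x_1,\dots,x_M$ from property 2 with tolerance $\min\{\tau,1/(2M)\}$. Property 1 implies that $|\phi|$ bounds the absolute value of the sum of the $\phi_i$ over any interval. In particular, the $x_i$ are linearly independent. Let $E$ be their span, and define $c$ by $c(x_i)=1$.

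*The answers.* We maintain an index set $I$ and vectors $z_i$, $i\in I$, such that $c$ and each form submitted so far are constant on these vectors. Initially $I=\{1,\dots,M\}$ and $z_i=x_i$.

At call $j$, let $D$ be the common kernel of $c,\ell_1,\dots,\ell_{j-1}$, and let $\sigma$ be the norm of $\ell_j$ on $D$. The differences of the $z_i$ belong to $D$ and have norm at most $4$. We can thus retain a fraction at least $1/\lceil4/\tau\rceil$ of $I$ on which $\ell_j(z_i)$ is within $\tau\sigma$ of a single number $\beta_j$. Move each retained vector by at most $\tau$ along $D$, so that $\ell_j(z_i)=\beta_j$.

Then remove the smallest index $a_j$ and the largest index $b_j$ from $I$, and put
$$w_j=\frac{1+\lambda}2z_{a_j}-\frac{1-\lambda}2z_{b_j}.$$
Answer by solving the subproblem exactly over the cone $C_j$ generated by $w_1,\dots,w_j$, with $C_0=\{0\}$. For $M$ large enough, $I$ remains nonempty for $N$ calls.

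*Their validity.* Stop after any number $J\le N$ of calls, choose $k\in I$, and let $X=C_J+\mathbf R_+z_k$. For a combination $d=\sum\phi_iz_i$ over the indices $k,a_1,b_1,\dots,a_J,b_J$, write $|d|=|\phi|$. Since $\|\phi\|_1\le(2N+1)|\phi|$ and $\|z_i-x_i\|\le N\tau$,
$$(1-\delta)|d|\le\|d\|\le(1+\delta)|d|.\tag{5.4}$$

Let $x\in C_{j-1}$ be the centre of call $j$, and let $d$ be an exact step for $X$. Write
$$d=v+\sum_{i>j}\psi_iw_i+\psi_0z_k,$$
with $x+v\in C_j$ and all $\psi_i\ge0$. The number $\psi=\psi_0+\lambda\sum_{i>j}\psi_i$ is the sum of the coefficients of $d$ with indices strictly between $a_j$ and $b_j$. Hence $\psi\le|d|$. Sending these indices to $a_j$ and using property 3 gives $|v+\psi z_{a_j}|\le|d|$. The vector
$$d'=\lambda v+\psi w_j=\lambda(v+\psi z_{a_j})+\frac{1-\lambda}2\,\psi\,(z_{a_j}-z_{b_j})$$
therefore satisfies $|d'|\le|d|$. Moreover, $x+d'\in C_j$ and
$$\ell_j(d')=\lambda\big(\ell_j(v)+\psi\beta_j\big)=\lambda\ell_j(d).$$
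By (5.4), $d'/\kappa$ is feasible in the subproblem over $C_j$. The answer is thus a $\mu$-step for $X$.

*The output.* By induction and the restriction property, the point submitted after $J$ calls lies in $C_J$. The output is therefore $x=\sum\psi_iw_i$, with $\psi_i\ge0$ and $\|x\|\le1$. As $a_i<k<b_i$ for every $i$, property 1 gives $|x|\ge\sum\psi_i$. Hence $c(x)=\lambda\sum\psi_i\le\lambda/(1-\delta)$.

On the other hand, the direction $z_k$ shows that $\alpha\ge1/(1+\delta)$. We conclude that $c(x)\le\kappa\lambda\alpha<\nu\alpha$, so that $N_E(\mu,\nu)>N$. □

## 6 Discussion and extensions

### 6.1 The size of the effect

When $H=LR^2$, Theorem 8 says that the optimal dimension-free error after $N$ calls is of order $LR^2N^{-1/(1+2\theta)}$. The exponent approaches one slowly.

| $\mu$ | 0.1 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $1/(1+2\theta)$ | 0.07 | 1/3 | 1/2 | 0.62 | 0.77 |

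This is consistent with bounds expressed through the diameter of the feasible set or of a level set. In our examples, both diameters are of order $R(H/\epsilon)^\theta$. Theorem 8 shows that, for inexact projections in general norms, the diameter in such bounds cannot be replaced by a constant multiple of the distance to a solution.

### 6.2 The role of the dimension

Algorithm 1 may be run with $\nu$-steps supplied by Algorithm 2. Normalize $H=LR^2=1$, fix $\zeta>0$, and choose $\nu$ close enough to one. The number of calls is then

- $O(n\,\epsilon^{-1-\zeta})$ for every norm in dimension $n$;
- $O(\epsilon^{-1-\zeta}\log(2n))$ in $\ell_\infty^n$;
- $O(\epsilon^{-1-\zeta})$ in the subspaces of a fixed superreflexive space.

The lower bound thus cannot hold unless $n$ (for $\ell_1$) or $\log n$ (for $\ell_\infty$) is at least $\epsilon^{-2\theta+o(1)}$. Our construction uses $\log n=O(\log^3(1/\epsilon))$ for $\ell_1$. Although the two norms share the same worst-case exponent, inexact projections in $\ell_\infty$ can be refined at a much lower cost.

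## 7 Conclusions and perspectives

For deterministic methods, a fixed relative error in the projection changes the optimal dimension-free order of convergence for smooth convex minimization, and we have determined the resulting exponent. We have also shown that this error can be reduced at a dimension-free cost exactly in superreflexive spaces.

Our lower bounds do not cover randomized methods, or methods with additional access to $X$, such as the restriction operator of [4]. We do not know whether the bound for $\ell_1$ already holds in polynomial dimension. The optimal exponent also remains undetermined in non-superreflexive spaces of nontrivial type, where Theorem 12 excludes refinement but Theorem 6 does not apply.

## References

[1] D. Blackwell, "An analog of the minimax theorem for vector payoffs", Pacific Journal of Mathematics, vol. 6, pp. 1–8, 1956.

[2] J. Bourgain and H.P. Rosenthal, "Martingales valued in certain subspaces of $L^1$", Israel Journal of Mathematics, vol. 37, pp. 54–75, 1980.

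[3] A. Brunel and L. Sucheston, "On B-convex Banach spaces", Mathematical Systems Theory, vol. 7, pp. 294–299, 1974; and "On J-convexity and some ergodic super-properties of Banach spaces", Transactions of the AMS, vol. 204, pp. 79–90, 1975.

[4] A.R. Conn, N.I.M. Gould, A. Sartenaer and Ph.L. Toint, "Global convergence of a class of trust region algorithms for optimization using inexact projections on convex constraints", SIAM Journal on Optimization, vol. 3, pp. 164–221, 1993. Equation numbers refer to Report 90/4.

[5] P. Enflo, "Banach spaces which can be given an equivalent uniformly convex norm", Israel Journal of Mathematics, vol. 13, pp. 281–288, 1972.

[6] M.C. Ferris and S.K. Zavriev, "The linear convergence of a successive linear programming algorithm", technical report, University of Wisconsin, 1996.

[7] M. Frank and P. Wolfe, "An algorithm for quadratic programming", Naval Research Logistics Quarterly, vol. 3, pp. 95–110, 1956.

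[8] D. Garber and E. Hazan, "A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization", SIAM Journal on Optimization, vol. 26, pp. 1493–1528, 2016.

[9] M. Jaggi, "Revisiting Frank–Wolfe: projection-free sparse convex optimization", Proceedings of ICML, 2013.

[10] R.C. James and J.J. Schäffer, "Super-reflexivity and the girth of spheres", Israel Journal of Mathematics, vol. 11, pp. 398–404, 1972.

[11] A. Joffe, "On a set of almost deterministic $k$-independent random variables", Annals of Probability, vol. 2, pp. 161–162, 1974.

[12] V. Kadets, R. Shvidkoy, G. Sirotkin and D. Werner, "Banach spaces with the Daugavet property", Transactions of the AMS, vol. 352, pp. 855–873, 2000.

[13] S. Lacoste-Julien, M. Jaggi, M. Schmidt and P. Pletscher, "Block-coordinate Frank–Wolfe optimization for structural SVMs", Proceedings of ICML, 2013.

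[14] G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle", arXiv:1309.5550, 2013.

[15] E.D. Livshitz and V.N. Temlyakov, "Two lower estimates in greedy approximation", Constructive Approximation, vol. 19, pp. 509–523, 2003.

[16] A.S. Nemirovski and D.B. Yudin, "Problem Complexity and Method Efficiency in Optimization", Wiley, 1983.

[17] G. Pisier, "Martingales in Banach Spaces", Cambridge University Press, 2016.

[18] P. Richtárik, K. Gruntkowska and H. Li, "Broximal gradient descent: a projection-free sister of projected gradient descent", arXiv:2605.08850, 2026.

[19] P. Richtárik and Z. Tovmasyan, "Frank–Wolfe is approximate broximal gradient descent", arXiv:2611.02942, 2026.

[20] J. Sherman, "Nearly maximum flows in nearly linear time", Proceedings of FOCS, 2013.

[21] V.N. Temlyakov, "Brief introduction in greedy approximation", arXiv:2502.13432, 2025.

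[22] G. Zuzic, "A simple boosting framework for transshipment", Proceedings of ESA, 2023; arXiv:2110.11723.
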